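# How Much Noise Does a Text Autoencoder Need? A Threshold for Linear Latent Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising adversarial autoencoders (DAAEs) can change the tense or sentiment of a sentence by adding a fixed vector to its code, although nothing in their objective refers to linear structure. We show when this structure is forced in the model of Shen et al. (2020), which has an arbitrary encoder, Gaussian latent codes and a Lipschitz decoder. Our data have $k$ independent, uniform, $q$-valued attributes. The perturbation keeps each attribute with probability $\rho$ and resamples everything else. We study near-optimal models with latent dimension at least $k(q-1)$, as the sample size and, more slowly, the Lipschitz constant tend to infinity. If $\rho\le c_qk^{-1/6}$, every such model represents the attributes by regular simplices in mutually orthogonal subspaces. Mean-difference vectors then edit one attribute without disturbing the others, with a success rate that we compute exactly. If $\rho\ge C_qk^{-1/6}$, linear probes misread a constant fraction of the attributes in every such model. Denoising alone therefore produces linear representations, and we determine the retention probability at which it stops doing so, up to a factor depending only on $q$.

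## 1 Introduction

Shen et al. (2020) found that corrupting the input of an adversarial text autoencoder enables zero-shot style transfer. One subtracts the average code of present-tense sentences from that of past-tense sentences, adds the difference to a new code, and decodes.

Their theory does not reach this observation. It shows that without denoising, all matchings of sentences to latent points are equally good. With denoising, it identifies the best matching of four points and bounds the objective for disjoint clusters. These results concern proximity. Vector arithmetic asks for more: an attribute must have the same direction throughout the latent space, and moving in that direction must leave the other attributes alone.

It is not clear why their model should have this property. The encoder is an arbitrary bijection, the decoder has no linear layer, and the loss never compares two codes. We prove that the property nevertheless follows from optimality, for independent uniform attributes under attribute-resampling noise, given enough latent dimensions and in the limit of large samples and steep decoders. Write $k$ for the number of attributes and $\rho$ for the probability that the noise keeps one.

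- **Strong noise forces linear geometry.** If $\rho\lesssim k^{-1/6}$, the optimal latent partition is unique up to an orthogonal transformation. Each attribute is read by a linear classifier in its own subspace (Theorem 1).
- **Weak noise rules it out.** If $\rho\gtrsim k^{-1/6}$, linear probes have average error bounded away from zero, uniformly in $k$ and the latent dimension (Theorem 2).
- **The editing procedure works under strong noise.** The limiting success rate depends only on the step size and the number of values per attribute. For binary attributes it is 88.9%, 98.3% and 99.9% at steps $v$, $1.5v$ and $2v$ (Theorem 3).

## 2 Related Work

**Denoising.** Denoising autoencoders are due to Vincent et al. (2008), and Creswell and Bharath (2018) combined them with adversarial prior matching. Our three modeling assumptions come from Shen et al. (2020). Their clustered setting corresponds to $\rho=1$, where the objective cannot tell which clusters share an attribute.

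**Linear Representations.** Explanations of word-vector arithmetic (Mikolov et al., 2013) commonly assume that probabilities depend on inner products of embeddings (Arora et al., 2016; Jiang et al., 2024). Park et al. (2025) describe categorical concepts by polytopes in such a softmax model. Identifiability results obtain linearity from an inner-product loss, a Euclidean alignment loss or a Gaussian predictor between codes (Zimmermann et al., 2021; Nicollier et al., 2026; Mikulasch and Zenke, 2026). We assume none of these forms. As in Locatello et al. (2020), the learning signal comes from pairs of examples that share some factors.

**Gaussian Partitions.** Milman and Neeman (2022) proved that simplicial partitions minimize Gaussian perimeter. Issenhuth et al. (2023) applied this to Lipschitz generators, which is the closest earlier use of isoperimetry in a latent space. Their optimal geometry has one simplex vertex per mode, so it would need $q^k-1$ dimensions for our data and would carry no attribute structure.

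Our reduction to a partition problem follows the method of Modica (1987) and Baldo (1990). We also use a vector-valued Gaussian isoperimetric inequality as a tool, and claim no novelty for it. It rests on a concavity property, versions of which appear in arXiv:2612.13811 (Theorem 3.1) and arXiv:2612.31389 (Appendix E). Appendix C proves the form we need.

## 3 Methods

**Data.** Fix $q\ge2$ and $k\ge1$, and let $\mathcal Y=[q]^k$. Each of $n$ sentences $x$ has an attribute vector $y(x)\in\mathcal Y$, and each attribute vector is shared by $n/q^k$ sentences. We write $j(y,y')$ for Hamming distance.

**Perturbation Process.** Fix $\rho\in(0,1)$. Independently, each attribute is kept with probability $\rho$ and otherwise redrawn uniformly. The perturbed sentence is uniform among those with the resulting attributes:
$$p_C(\tilde x|x)=\frac{q^k}{n}P_{y(x)}(y(\tilde x)),\qquad P_y(y')=\prod_{i=1}^k\Big(\rho\,\mathbf 1\{y_i=y_i'\}+\frac{1-\rho}q\Big).$$
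The attributes enter training only through this process.

**Objective.** An encoder $E$ and a decoder $G$ minimize
$$\mathcal L(E,G)=-\frac1n\sum_{x,\tilde x}p_C(\tilde x|x)\log p_G(x|E(\tilde x)).$$
Since $p_C$ is symmetric, $\mathcal L$ differs by a constant from the excess loss
$$\mathcal E(E,G)=\frac1n\sum_{\tilde x}\mathrm{KL}\big(p_C(\cdot|\tilde x)\,\|\,p_G(\cdot|E(\tilde x))\big).$$

## 4 Latent Space Geometry

### 4.1 A Toy Example

This subsection is informal. Place the four classes given by two binary attributes in the four quadrants of the plane. In the cyclic order $00,01,11,10$, each attribute has its own axis. In the order $00,11,01,10$, one attribute is an exclusive-or of the two signs. Plain reconstruction cannot distinguish these arrangements.

A Lipschitz decoder needs some room to change its prediction, so it incurs loss in a thin layer along each boundary. Under strong noise, the correct predictions for classes differing in one attribute are about $\rho$ apart. The layer then has width of order $\rho/L$ and loss of order $\rho^2$, where $L$ is the Lipschitz constant. A boundary where both attributes change costs about twice as much, so denoising prefers the first order.

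With $k$ attributes, the orthant arrangement costs about $k\rho^3/L$. However, the cost per unit of boundary area never exceeds $2/L$, however many attributes change, and some partitions into $2^k$ equal cells have total area of order $\sqrt k$. Comparing $k\rho^3$ with $\sqrt k$ suggests a transition at $\rho\asymp k^{-1/6}$. The theorems below establish it against all competing arrangements.

### 4.2 Theoretical Analysis

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$, and also its density. All proofs are in the appendix.

**Assumption 1.** The encoder may be any bijection from the sentences to given points $z_1,\dots,z_n\in\mathbb R^d$.

**Assumption 2.** The decoder may be any conditional distribution on the sentences such that $z\mapsto\log p_G(x|z)$ is $L$-Lipschitz for every $x$.

**Assumption 3.** The points match the prior: the 1-Wasserstein distance $w_n$ between their empirical measure and $\gamma$ tends to zero.

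We fix $q,k,\rho$ and $d\ge k(q-1)$, and let $n\to\infty$ with
$$L=L_n\to\infty,\qquad L_n^2w_n\to0. \tag{1}$$
For independent samples from the prior, this holds almost surely if $L_n$ grows slowly enough. A sequence of models $(E_n,G_n)$ is **near-optimal** if its loss is within $o(1/L_n)$ of the infimum. The optimal excess loss turns out to have order $1/L_n$, so this means optimality of $\mathcal E$ up to a factor $1+o(1)$.

A **frame** $U$ consists of linear maps $U_1,\dots,U_k:\mathbb R^d\to\mathbb R^q$ satisfying
$$U_iU_i^\top=I-\tfrac1q\mathbf 1\mathbf 1^\top,\qquad U_iU_l^\top=0\quad(i\ne l).$$
The rows of $U_i$ form a centered regular simplex, and different simplices lie in orthogonal subspaces. The frame reads attributes by the rule $s_U(z)_i=\arg\max_a(U_iz)_a$.

**Theorem 1.** *For each $q\ge2$ there is $c_q>0$ with the following property. Suppose Assumptions 1–3 and (1) hold, $d\ge k(q-1)$, and $0<\rho\le c_qk^{-1/6}$. Then for every near-optimal sequence there are frames $U^n$ such that*
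$$\frac1n\#\{x:\ s_{U^n}(E_n(x))=y(x)\}\to1.$$

Flat decision boundaries, simplex geometry and orthogonality are thus all consequences of the loss. Any surplus latent dimensions play no part in the limiting partition.

The difficult range is $k^{-1/3}\ll\rho\lesssim k^{-1/6}$. There, changing all attributes across one boundary is far cheaper than changing them one at a time, so the problem does not separate over attributes. We show that changing $j\ge2$ attributes still costs more than $\sqrt j$ times as much as changing one, and that this suffices.

For the converse, a **linear probe** is any classifier $\hat s(z)=\arg\max_{a\in[q]}(\langle u_a,z\rangle+\lambda_a)$, with ties broken by smallest index. No orthogonality is required.

**Theorem 2.** *For each $q\ge2$ there are $C_q,\varepsilon_q>0$ with the following property. Suppose Assumptions 1–3 and (1) hold, $d\ge k(q-1)$, and $C_qk^{-1/6}\le\rho<1$. Then every near-optimal sequence satisfies*
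$$\liminf_{n\to\infty}\ \inf_{\hat s_1,\dots,\hat s_k}\ \frac1{nk}\#\{(x,i):\ \hat s_i(E_n(x))\ne y(x)_i\}\ \ge\ \varepsilon_q,$$
*where the infimum is over linear probes.*

The attributes are still present in this regime, since the decoder recovers them with vanishing error (Lemma 2). The optimal code simply stores them nonlinearly. In particular, every fixed retention probability $\rho\in(0,1)$ fails to give linear representations once there are enough attributes.

## 5 Style Transfer by Latent Offsets

Fix an attribute $i$ and two values $a\ne b$. Let $v_n$ be the mean code of sentences with $y_i=b$ minus the mean code of those with $y_i=a$. Let $\hat y_n(z)$ be the most probable attribute vector under $p_{G_n}(\cdot|z)$. For $\xi\sim N(0,I_q)$, put
$$m_q=\mathbb E\max_c\xi_c,\qquad \kappa=\frac{q\,m_q}{q-1}.$$

**Theorem 3.** *Under the hypotheses of Theorem 1, the mean code of class $y$ is $\kappa\sum_l(U_l^n)^\top e_{y_l}+o(1)$. Moreover, fix $\alpha>0$, draw $x$ uniformly among sentences with $y(x)_i=a$, and set $\hat y=\hat y_n(E_n(x)+\alpha v_n)$. Then*
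$$\Pr[\hat y_l=y(x)_l\text{ for all }l\ne i]\to1,$$
$$\Pr[\hat y_i=b]\to\Pr\big[\arg\max\big(\xi+\alpha\kappa(e_b-e_a)\big)=b\ \big|\ \arg\max\xi=a\big].$$

Class means are therefore additive in the attributes, so all parallelogram analogies hold in the limit. The limiting success rate tends to one as $\alpha\to\infty$. For $q=2$ it equals $2\Phi(\alpha\sqrt{8/\pi})-1$, where $\Phi$ is the normal distribution function.

Even an optimal model thus fails on about 11% of binary edits at $\alpha=1$, because those codes lie too far from the boundary. This is qualitatively consistent with the gains from longer steps reported by Shen et al. (2020).

## 6 Conclusion

In the model studied here, denoising, a Gaussian prior and decoder smoothness force linear attribute geometry when the retention probability is below order $k^{-1/6}$, and exclude it above that order.

The results are asymptotic and concern near-global optima. The noise acts on attributes rather than by word deletion, and the constants $c_q$ and $C_q$ are not optimized. Theorem 2 excludes accurate linear probes but does not exclude every scheme for editing by offsets. Correlated attributes and quantitative bounds at finite $L$ are not treated.

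# Supplementary Material

Throughout, $Z\sim\gamma$. We use standard facts on BV functions from Ambrosio et al. (2000, Chapter 3 and Section 4.4): compactness, lower semicontinuity, and the decomposition of the boundary of a finite-perimeter partition into essentially disjoint interfaces between pairs of cells.

## A The Cost of a Boundary

For a positive probability vector $p$ on $\mathcal Y$, let $W(p)=\min_y\mathrm{KL}(P_y\|p)$. A Lipschitz path $p_t$ of such vectors has **speed** $\|\partial_t\log p_t\|_\infty$ and **cost**
$$\int W(p_t)\,\|\partial_t\log p_t\|_\infty\,dt.$$
Let $\sigma(y,y')$ be the infimum of the cost over paths from $P_y$ to $P_{y'}$. Let $\tau$ be its value for two distinct letters in the problem with $k=1$.

**Lemma 1.** *Write $j=j(y,y')$ and $c_0=1/3456$.*

1. $c_0\min(j\rho^3,1)\le\sigma(y,y')\le2$.
2. $0<\tau\le8q^2\rho^3$.
3. *There is $c_q>0$ such that if $\rho\le c_qk^{-1/6}$, then $\sigma(y,y')>\sqrt j\,\tau$ whenever $j\ge2$.*

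*Proof.* **Upper bounds.** Consider $p_w=(1-w)P_y+wP_{y'}$. For $w\le1/2$, its speed is at most $1/w$, and $\mathrm{KL}(P_y\|p_w)\le-\log(1-w)\le2w$. By symmetry each half costs at most 1, so $\sigma\le2$.

If $k=1$ and $\rho\le1/2$, all entries of $p_w$ are at least $1/(2q)$. The speed is then at most $2q\rho$, and bounding KL by $\chi^2$ gives $W\le4q\rho^2$. Hence $\tau\le8q^2\rho^3$. For $\rho>1/2$ this follows from $\tau\le2$.

**Lower bound.** Parametrize a path at unit speed. Put $R_u(t)=\sqrt{2\,\mathrm{KL}(P_u\|p_t)}$ and $R=\min_uR_u$. The cost is $\frac12\int R^2$, and $R$ vanishes at both ends. By Pinsker's inequality,
$$|\partial_t\mathrm{KL}(P_u\|p_t)|=\Big|\sum(P_u-p_t)\,\partial_t\log p_t\Big|\le\|P_u-p_t\|_1\le R_u.$$
So each $R_u$, and also $R$, is 1-Lipschitz. In particular,
$$\text{cost}\ge\tfrac13(\max R)^3. \tag{2}$$

For one attribute, the Hellinger affinity between the distributions of distinct letters is $1-(\sqrt{\rho+\beta}-\sqrt\beta)^2\le1-\rho^2/4$, where $\beta=(1-\rho)/q$. Also $\mathrm{KL}(P\|p)\ge\|\sqrt P-\sqrt p\|_2^2$. If $j(u,u')=l$, it follows that
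$$R_u+R_{u'}\ge\sqrt{2-2e^{-l\rho^2/4}}\ge\tfrac12\min(\rho\sqrt l,1). \tag{3}$$

If $\max R\ge1/8$, then (2) gives cost at least $c_0$. Otherwise start at the beginning $t_0$ of the path and define
$$r_m=\max(R(t_m),\rho/8),\qquad t_{m+1}=t_m+r_m/2,$$
truncating the last step at the end of the path. Let $u_m$ minimize $R_u(t_m)$, and let $l_m=j(u_m,u_{m+1})$.

At time $t_{m+1}$, both $R_{u_m}$ and $R_{u_{m+1}}$ are at most $3r_m/2$. Since $3r_m<1/2$, inequality (3) gives $\rho\sqrt{l_m}\le6r_m$. If $l_m\ge1$, then $r_m>\rho/8$, so $r_m=R(t_m)$. In that case $R\ge r_m/2$ throughout the step, so the step is not truncated, and it costs at least $r_m^3/16\ge c_0\rho^3l_m$. Since $\sum_ml_m\ge j$, this proves part 1 and also $\tau>0$.

**Part 3.** We first show that, for fixed $j$ and uniformly in $k$,
$$\sigma(y,y')\ge(1-O_{q,j}(\rho))\,j\tau\qquad(\rho\to0). \tag{4}$$
Marginalizing onto a subset of the attributes increases neither the speed nor $W$, so we may assume $k=j$. We need only consider paths of cost at most $j\tau$. On these, part 2 and (2) give $R=O(\rho)$, so all entries of $p_t$ are $q^{-j}(1+O(\rho))$.

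For any $u$, set $f=q^j(P_u-p_t)$, and take $L^2$ norms under the uniform distribution. Taylor expansion gives $\mathrm{KL}(P_u\|p_t)=(1+O(\rho))\|f\|^2/2$. The same holds for the $i$-th marginals, with $f$ replaced by its conditional expectation $f_i$ given coordinate $i$. As $f$ has mean zero, Bessel's inequality gives $\|f\|^2\ge\sum_i\|f_i\|^2$.

Thus $W(p_t)$ is at least $1-O(\rho)$ times the sum of the one-attribute potentials of its marginals. Each marginal path is no faster than $p_t$ and costs at least $\tau$. This proves (4).

Choose $j_0$ with $c_0\sqrt{j_0}>8q^2$. Choose $c_q$ so small that $8q^2c_q^3<c_0$, and that (4) gives $\sigma\ge0.9j\tau>\sqrt j\,\tau$ for $2\le j\le j_0$ and $\rho\le c_q$. For $j_0<j\le k$,
$$\sqrt j\,\tau\le8q^2\sqrt j\,\rho^3<c_0\min(j\rho^3,1)\le\sigma(y,y').\qquad\square$$

## B From Autoencoders to Partitions

A partition $s:\mathbb R^d\to\mathcal Y$ is **balanced** if $s(Z)$ is uniform. If its cells have locally finite perimeter, let $A_{yy'}$ be the Gaussian area of the interface between cells $y$ and $y'$. Define
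$$\mathcal P(s)=\sum\sigma(y,y')A_{yy'}.$$
All sums over interfaces run over unordered pairs.

A **power diagram** is a partition $s(z)=\arg\max_y(\langle u_y,z\rangle+\lambda_y)$ with distinct vectors $u_y$. For such a partition, Gaussian integration by parts gives
$$\sum|u_y-u_{y'}|\,A_{yy'}=\mathbb E\langle u_{s(Z)},Z\rangle. \tag{5}$$

Given a model $(E_n,G_n)$, let $(Y_n,Z_n)=(y(x),E_n(x))$ for a uniform sentence $x$. Couple this pair with $Z$ so that $\mathbb E|Z_n-Z|=w_n$. Let $p_n(z)$ be the distribution of attributes under $p_{G_n}(\cdot|z)$. The logarithm of each entry of $p_n$ is $L_n$-Lipschitz, and hence so is $z\mapsto\mathrm{KL}(P_y\|p_n(z))$.

**Lemma 2.** *Suppose $\limsup L_n\mathcal E(E_n,G_n)\le\Lambda<\infty$. Every subsequence has a further subsequence, and a balanced partition $s$ of locally finite perimeter, such that*
$$\Pr[Y_n\ne s(Z)]\to0,\qquad p_n(Z)\to P_{s(Z)}\text{ in probability},\qquad\mathcal P(s)\le\Lambda.$$

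*Proof.* Data processing and the coupling give
$$L_n\mathbb EW(p_n(Z))\le L_n\mathbb E\,\mathrm{KL}(P_{Y_n}\|p_n(Z))\le L_n\mathcal E+L_n^2w_n\le\Lambda+o(1).$$
In particular,
$$p_n(Z)-P_{Y_n}\to0\quad\text{in probability}. \tag{6}$$

Let $\phi_y(p)$ be the infimum of the cost from $P_y$ to $p$, truncated at 2. It is locally Lipschitz on positive probability vectors. Following $p_n$ along line segments shows that $|\nabla(\phi_y\circ p_n)|\le L_nW(p_n)$ almost everywhere.

Pass to a subsequence along which each $\phi_y\circ p_n$ converges in $L^1(\gamma)$ to some $f_y\in BV_{\rm loc}$, and the measures $L_nW(p_n)\gamma$ converge vaguely to some $\nu$. Then $\nu(\mathbb R^d)\le\Lambda$, and lower semicontinuity gives $\gamma\,|Df_y|\le\nu$ for every $y$.

By (6), $f_y(Z)-\sigma(y,Y_n)\to0$ in probability. The vectors $\sigma(\cdot,y')$ are distinct by Lemma 1. Hence $f_y=\sigma(y,s)$ for a partition $s$ with $\Pr[Y_n\ne s(Z)]\to0$, and $s$ is balanced. The indicator of cell $y$ is a Lipschitz function of $f_y$, so the cell has locally finite perimeter.

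Across the interface between $y$ and $y'$, the function $f_y$ jumps by $\sigma(y,y')$. So $\nu$ gives that interface mass at least $\sigma(y,y')A_{yy'}$. Summing over the disjoint interfaces yields $\mathcal P(s)\le\Lambda$. $\square$

**Lemma 3.** *For every balanced power diagram,*
$$\limsup_nL_n\inf_{E,G}\mathcal E\le\sum c_{yy'}A_{yy'},$$
*where $c_{yy'}=\tau$ if $j(y,y')=1$ and $c_{yy'}=2$ otherwise.*

*Proof.* **Transition profiles.** Fix $\eta\in(0,1)$. For each pair $y,y'$ we construct a path $\pi_t$, $t\in\mathbb R$, of speed at most $1-\eta$. For some $T$ it equals $P_y$ when $t\le-T$ and $P_{y'}$ when $t\ge T$, and
$$\int_{-\infty}^0\mathrm{KL}(P_y\|\pi_t)\,dt+\int_0^\infty\mathrm{KL}(P_{y'}\|\pi_t)\,dt\le\frac{c_{yy'}+\eta}{1-\eta}. \tag{7}$$
For $j\ge2$, reparametrize the mixture path of Lemma 1.

For $j=1$, take a one-attribute path of cost at most $\tau+\eta$. Follow it from each end until the minimum defining $W$ first has a tie. The two pieces do not overlap, so one costs at most $(\tau+\eta)/2$. Say it runs from $P_a$ to a point $p$ where $a$ ties with $c$. Since
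$$\mathrm{KL}(P_a\|p)-\mathrm{KL}(P_c\|p)=\rho\log\frac{p(c)}{p(a)},$$
the point $p$ is fixed by exchanging $a$ and $c$. Join the piece to its mirror image, relabel the letters as needed, and hold the other attributes fixed. Reparametrizing gives (7).

**The decoder.** Let $S$ be the union of the faces of codimension at least two. Take a large constant $R$. For all large $L$, a point at distance more than $R/L$ from $S$ is within $T/L$ of at most one facet, and in that case it projects into the facet's relative interior.

On this region, set $p^\circ(z)=\pi_{Lt}$ when $z$ is at signed distance $t\in[-T/L,T/L]$ from a facet, using that facet's profile. Elsewhere on the region set $p^\circ(z)=P_{s(z)}$. Let $\chi:\mathbb R^d\to[0,1]$ be $L/R$-Lipschitz, equal to zero within distance $R/L$ of $S$ and to one beyond distance $2R/L$. Define
$$p=\chi p^\circ+(1-\chi)q^{-k}\mathbf 1.$$
All entries of $p$ are at least some $p_{\min}>0$ that is independent of $R$ and $L$. Their logarithms have gradients bounded by $(1-\eta)L+L/(Rp_{\min})$, which is at most $L$ for large $R$.

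The set $\{\chi<1\}$ has Gaussian measure $O(L^{-2})$, and the divergences are bounded on it. Integrating (7) over the facets therefore gives
$$\limsup_{L\to\infty}L\,\mathbb E\,\mathrm{KL}(P_{s(Z)}\|p(Z))\le\sum\frac{c_{yy'}+\eta}{1-\eta}A_{yy'}.$$
Let $G$ draw a class from $p(z)$ and then a uniform sentence in that class.

**The encoder.** Couple $Z$ optimally with the empirical measure. The label $s(Z)$ then defines a fractional assignment of the $n$ points to classes, with $n/q^k$ points per class. Its average divergence exceeds the Gaussian average by at most $Lw_n$. The transportation polytope has integral vertices, so some integral assignment is no worse. This assignment defines $E$. Now use (1) and let $\eta\to0$. $\square$

## C An Isoperimetric Inequality

For a bounded random vector $V\in\mathbb R^r$, let $M(V)=\sup\mathbb E\langle V,\xi\rangle$, where the supremum is over couplings with $\xi\sim N(0,I_r)$. This functional is translation invariant, and Cauchy–Schwarz gives
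$$|M(V)-M(V')|\le\sqrt r\,\|V-V'\|_{L^2}. \tag{8}$$
Write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 4.** *Every bounded $f\in BV_{\rm loc}(\mathbb R^d;\mathbb R^r)$ satisfies $M(f(Z))\le\int\gamma\,d\|Df\|_*$.*

*Proof.* Let $H=\mathbf 1^\perp\subset\mathbb R^N$. For a covariance $\Sigma$ on $H$, let $\xi_\Sigma\sim N(0,\Sigma)$. For a positive probability vector $\mu$, define
$$F(\Sigma,\mu)=\inf_{\lambda\in H}\big\{\mathbb E\max_i(\lambda+\xi_\Sigma)_i-\langle\lambda,\mu\rangle\big\}.$$
By Kantorovich duality, this is the supremum of $\mathbb E(\xi_\Sigma)_S$ over couplings with $S\sim\mu$. Thus $F(\Sigma,\mu)=M(a_S)$ when $\Sigma$ is the centered Gram matrix of points $a_1,\dots,a_N$.

**Step 1: $F$ is concave in $\Sigma$.** Replace the maximum by $\mathrm{lse}(\lambda)=\log\sum_ie^{\lambda_i}$, and call the resulting function $\tilde F$. Since $\beta^{-1}\tilde F(\beta^2\Sigma,\mu)\to F(\Sigma,\mu)$ as $\beta\to\infty$, it suffices to treat $\tilde F$.

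Fix $\Sigma\succ0$. Put $u(t,\lambda)=\mathbb E\,\mathrm{lse}(\lambda+\xi_{(1-t)\Sigma})$ and $g=\nabla^2u$, which is positive definite on $H$. For a symmetric matrix $\Delta$ on $H$ and $\theta\in H$, define
$$\mathcal D=\tfrac12\Delta:\nabla^2+\theta\cdot\nabla,\qquad Q(t,\lambda,\Delta)=\min_\theta\mathcal D^2u(t,\lambda).$$
The second derivative of $\tilde F$ in direction $\Delta$ is $Q(0,\lambda,\Delta)$ at the minimizing $\lambda$. We show that this is nonpositive for every $\lambda$.

At $t=1$, the derivatives of $u$ are cumulants. Let $I\sim p=\mathrm{softmax}(\lambda)$ and $X=e_I-p$. Then
$$\mathcal D^2u=\mathrm{Var}\big(\tfrac12X^\top\Delta X+\theta\cdot X\big)-\tfrac12\mathrm{tr}(g\Delta g\Delta).$$
Every function of $I$ is affine in $X$, so some $\theta$ makes the variance zero. Hence $Q(1,\cdot,\cdot)\le0$.

For general $t$, the minimizer is $\theta^*=-\frac12g^{-1}\nabla(\Delta:\nabla^2u)$. Let $J=\mathcal Dg$, evaluated at $\theta^*$. This matrix is symmetric and linear in $\Delta$. For fixed $\theta$, the function $\mathcal D^2u$ is annihilated by $\partial_t+\frac12\Sigma:\nabla^2$. Its Hessian in $\theta$ is $2g$, and its mixed derivative in $\theta$ and $\lambda$ is $2\mathcal Dg$. The envelope formulas give
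$$\big(\partial_t+\tfrac12\Sigma:\nabla^2\big)Q=-\mathrm{tr}(\Sigma Jg^{-1}J),\qquad\nabla_\Delta Q=J.$$
Let $\lambda_t$ be Brownian motion with covariance $\Sigma$ started at $\lambda$, and solve the linear equation
$$\dot\Delta_t=\tfrac12(\Sigma Jg^{-1}+g^{-1}J\Sigma),\qquad\Delta_0=\Delta.$$
The drift terms cancel, so $Q(t,\lambda_t,\Delta_t)$ is a local martingale.

To see that it is bounded, write $g=\sum_{i<l}\omega_{il}(e_i-e_l)(e_i-e_l)^\top$. Here $\omega_{il}=\mathbb E\,p_ip_l$, with $p$ evaluated at $\lambda+\xi_{(1-t)\Sigma}$. The first two derivatives of $\omega_{il}$ in $\lambda$ are bounded by a constant times $\omega_{il}$.

By the discrete maximum principle, $x=g^{-1}(e_i-e_l)$ has oscillation $x_i-x_l$. Also $\omega_{il}(x_i-x_l)^2\le x^\top gx=x_i-x_l$, so this oscillation is at most $1/\omega_{il}$. It follows that $g^{-1}\partial g$ and $g^{-1}\partial^2g$ are uniformly bounded. Therefore $|\theta^*|+|g^{-1}J|\le C_N|\Delta|$, and both $\Delta_t$ and $Q$ stay bounded. We conclude that
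$$Q(0,\lambda,\Delta)=\mathbb E\,Q(1,\lambda_1,\Delta_1)\le0.$$

**Step 2: a first-moment bound.** Let $\Sigma\succ0$. Now let $g\succ0$ denote the Hessian of $\lambda\mapsto\mathbb E\max_i(\lambda+\xi_\Sigma)_i$ at the minimizer. Legendre duality, the heat equation and homogeneity give, respectively,
$$\nabla_\mu^2F=-g^{-1},\qquad\nabla_\Sigma F=g/2,\qquad\mathrm{tr}(g\Sigma)=F.$$
Couple $S\sim\mu$ with a standard Gaussian vector $\xi$ in any way, and put $b_l=(\mathbb E[\xi_l\mathbf 1\{S=i\}])_i\in H$. Let $\Sigma'$ be the covariance of $\sum_l\xi_lg^{-1}b_l$, and let $T=\sum_lb_l^\top g^{-1}b_l=\mathrm{tr}(g\Sigma')$. The given coupling and Step 1 yield
$$T\le F(\Sigma',\mu)\le F(\Sigma,\mu)+\tfrac12\mathrm{tr}\big(g(\Sigma'-\Sigma)\big)=\tfrac12F(\Sigma,\mu)+\tfrac12T.$$
Hence $T\le F(\Sigma,\mu)$.

**Step 3: integration along Brownian motion.** This step follows the scalar arguments of Bakry and Ledoux (1996) and Barthe and Maurey (2000). Let $B_t$ be standard Brownian motion in $\mathbb R^d$. Let $S$ be a finitely valued function of $B_1$, each value having positive probability, and let $\mu_t$ be its conditional law given $B_t$.

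Then $d\mu_t=(1-t)^{-1/2}\sum_lb_l\,dB_t^l$, where the $b_l$ are the conditional moments of Step 2 for $\xi=(B_1-B_t)/\sqrt{1-t}$. By Itô's formula and Step 2, $F(\Sigma,\mu_t)/\sqrt{1-t}$ is a local submartingale. It is bounded on compact subintervals of $[0,1)$, so
$$\sqrt{1-t}\;M(f(B_1))\le\mathbb E\,M\big(f(B_1)\mid B_t\big) \tag{9}$$
for finitely valued $f$. On the right, $M$ is applied to the conditional law. Singular Gram matrices are covered by continuity, and (8) extends (9) to all bounded measurable $f$.

If $f$ is smooth with compact support, Taylor expansion and (8) give
$$M(f(B_1)\mid B_t)\le\sqrt{1-t}\,\|\nabla f(B_t)\|_*+O(1-t).$$
Here we used that the cross-covariance of two standard Gaussian vectors is a contraction. Letting $t\to1$ in (9) proves the lemma for such $f$.

For bounded $f\in BV_{\rm loc}$, multiply by a cutoff and mollify. Convexity of the nuclear norm controls the mollified derivative, and the extra term from the cutoff vanishes as its radius grows. $\square$

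## D Proof of Theorem 1

For any frame $U$, the partition $s_U$ is a balanced power diagram with $u_y=\sum_iU_i^\top e_{y_i}$. Only cells at Hamming distance one share a facet, and for these $|u_y-u_{y'}|=\sqrt2$. By (5), the total area is $km_q/\sqrt2$. Lemma 3 and near-optimality give
$$\limsup L_n\mathcal E(E_n,G_n)\le\tau km_q/\sqrt2.$$
Let $s$ be any subsequential limit from Lemma 2. We show that $s=s_U$ for some frame.

**Only one attribute changes across each interface.** Let $o(y)=(e_{y_1},\dots,e_{y_k})\in\mathbb R^{kq}$. Coupling each attribute with the argmax of its own Gaussian block shows that
$$M(o(s(Z)))\ge km_q. \tag{10}$$
Across an interface, the derivative of $o\circ s$ has rank one and magnitude $\sqrt{2j(y,y')}$. Lemmas 2, 1 and 4, in that order, give
$$\frac{\tau km_q}{\sqrt2}\ \ge\ \mathcal P(s)\ \ge\ \tau\sum\sqrt{j(y,y')}\,A_{yy'}\ \ge\ \frac{\tau km_q}{\sqrt2}.$$
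For $j=1$ we used $\sigma\ge\tau$, which follows by marginalization. Equality holds throughout. Lemma 1(3) is strict, so $A_{yy'}=0$ whenever $j(y,y')\ge2$. The total interface areas of the $k$ partitions $s_1,\dots,s_k$ therefore sum to $km_q/\sqrt2$.

**Each attribute forms a simplex.** We use the theorem of Milman and Neeman (2022): for $2\le q\le d+1$, the partitions of $\mathbb R^d$ into $q$ cells of prescribed positive Gaussian measures with least total interface area are, up to null sets, exactly the Voronoi partitions of $q$ equidistant points having those measures.

Such a partition has the form $\arg\max(U_iz+\lambda)$ with $U_iU_i^\top=I-\frac1q\mathbf 1\mathbf 1^\top$. Equal measures force $\lambda$ to be constant, and the least area is then $m_q/\sqrt2$ by (5). Every $s_i$ must attain this minimum. Hence $s_i(z)=\arg\max U_iz$ almost everywhere.

**The simplices are orthogonal.** We use the interpolation behind Hu's (1997) correlation inequality. Fix $i\ne l$ and put $C=U_iU_l^\top$. Let $(\xi,\xi')$ be jointly Gaussian, each standard on $\mathbf 1^\perp\subset\mathbb R^q$, with cross-covariance $tC$. Set $V(x)=e_{\arg\max x}-\mathbf 1/q$ and
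$$\Psi(t)=\mathbb E\langle V(\xi),CV(\xi')\rangle,\qquad0\le t\le1.$$
Clearly $\Psi(0)=0$. Since $s$ is balanced, $s_i(Z)$ and $s_l(Z)$ are independent, so $\Psi(1)=0$.

Replace $V$ by $V_\beta(x)=\mathrm{softmax}(\beta x)-\mathbf 1/q$. Gaussian interpolation shows that the derivative in $t$ becomes
$$\mathbb E\,\mathrm{tr}\big(\nabla V_\beta(\xi)\,C\,\nabla V_\beta(\xi')\,C^\top\big).$$
This is nonnegative because $\nabla V_\beta$ is positive semidefinite. Letting $\beta\to\infty$ shows that $\Psi$ is nondecreasing, so $\Psi\equiv0$.

By symmetry, $\mathbb E\,V(\xi)\xi^\top$ is $m_q/(q-1)$ times the identity on $\mathbf 1^\perp$. Differentiating the joint density at $t=0$ gives $\Psi'(0)=\big(\frac{m_q}{q-1}\big)^2\|C\|_F^2$. Hence $C=0$.

So $s=s_U$ for a frame $U$. Its cell boundaries are null and $Z_n\to Z$ in probability, so $\Pr[s_U(Z_n)\ne Y_n]\to0$ along the subsequence. Every subsequence has a further subsequence with this property. The least error over frames therefore tends to zero along the whole sequence. $\square$

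## E Proof of Theorem 2

**A competitor.** A maximal $\frac12$-separated subset of the unit ball in $\mathbb R^d$ has at least $2^d\ge q^k$ points. Take $q^k$ of them as the vectors $u_y$. Offsets minimizing $\mathbb E\max_y(\langle u_y,Z\rangle+\lambda_y)-q^{-k}\sum_y\lambda_y$ give a balanced power diagram. By (5), its total area is at most
$$2\,\mathbb E\max_y\langle u_y,Z\rangle\le2\sqrt{2k\log q}.$$
Lemmas 3 and 2 show that every subsequential limit $s$ of a near-optimal sequence satisfies
$$\mathcal P(s)\le4\sqrt{2k\log q}. \tag{11}$$

Suppose that some linear probes $\hat s=(\hat s_1,\dots,\hat s_k)$ satisfy $\frac1k\sum_i\Pr[\hat s_i(Z)\ne s_i(Z)]\le\varepsilon$. We use them to build a map that is close to $o\circ s$ but has only small jumps, contradicting Lemma 4. The constants $\delta,t\in(0,1)$ below will depend only on $q$.

**Smoothing the probes.** Each $\hat s_i$ is locally constant outside a union of at most $q^2$ hyperplanes. Let $r_i(z)$ be the distance to that union divided by $t$ and truncated at 1. Define
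$$h=(r_ie_{\hat s_i})_{i\le k},\qquad\zeta=\frac1k\sum_i(1-r_i),\qquad\psi=(1-4\zeta/\delta^2)_+.$$
These maps are Lipschitz, and almost everywhere
$$\|\nabla h\|_*\le k/t,\qquad|\nabla\psi|\le\frac4{\delta^2t},\qquad|o(\hat s)-h|^2\le k\zeta.$$
A slab of half-width $t$ has Gaussian measure at most $t$, so $\mathbb E\zeta\le q^2t$.

**The test map.** Let $\Pi$ be the projection onto the centered ball of radius $\delta\sqrt k$ in $\mathbb R^{kq}$. Define
$$f_y=h+\Pi(o(y)-h),\qquad f(z)=\psi(z)\,f_{s(z)}(z).$$
The map $f$ is bounded and lies in $BV_{\rm loc}$. Its derivative consists of an absolutely continuous part and jumps across the interfaces of $s$.

The vector $f_y$ lies on the segment from $h$ to $o(y)$. Hence $|f_y|\le\sqrt k$ and $|f-o(s)|\le|o(s)-h|+(1-\psi)\sqrt k$. We also have $\mathbb E(1-\psi)^2\le4q^2t/\delta^2$ and $\mathbb E|o(s)-o(\hat s)|^2\le2k\varepsilon$. Inequality (10) holds for every balanced partition, so (8) gives
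$$M(f(Z))\ge km_q-k\sqrt q\,\big(\sqrt{2\varepsilon}+3q\sqrt t/\delta\big). \tag{12}$$

**The absolutely continuous part.** The term $f_y\otimes\nabla\psi$ has rank one, so its nuclear norm is at most $4\sqrt k/(\delta^2t)$.

Since $I-\Pi$ is 1-Lipschitz, $|\nabla f_y\,\theta|\le|\nabla h\,\theta|$ for every direction $\theta$. Thus $\|\nabla f_y\|_*\le k/t$. Moreover, $f_y$ is constant on the set where $|o(y)-h|\le\delta\sqrt k$, so its gradient vanishes almost everywhere there.

Where $\psi>0$ we have $|o(\hat s)-h|\le\delta\sqrt k/2$. So on cell $y$, the term $\psi\nabla f_y$ vanishes almost everywhere outside the event $|o(s)-o(\hat s)|>\delta\sqrt k/2$. By Markov's inequality, this event has probability at most $8\varepsilon/\delta^2$. The absolutely continuous part of $\int\gamma\,d\|Df\|_*$ is therefore at most
$$\frac{4\sqrt k+8k\varepsilon}{\delta^2t}. \tag{13}$$

**The jump part.** Suppose $\delta\sqrt k\,\rho^3\ge1$. Across an interface with $j=j(y,y')$, Lemma 1 bounds the jump of $f$ by
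$$\min(\sqrt{2j},\,2\delta\sqrt k)\le2\delta\sqrt k\,\min(j\rho^3,1)\le\frac{2\delta\sqrt k}{c_0}\,\sigma(y,y').$$
By (11), the jumps contribute at most $8\delta k\sqrt{2\log q}/c_0$.

**The contradiction.** Combine this bound with (12), (13) and Lemma 4, and divide by $k$:
$$m_q\le\frac{8\delta\sqrt{2\log q}}{c_0}+\frac{3q^{3/2}\sqrt t}{\delta}+\Big(\sqrt{2q\varepsilon}+\frac{8\varepsilon}{\delta^2t}\Big)+\frac4{\delta^2t\sqrt k}.$$
Choose $\delta$, then $t$, then $\varepsilon=\varepsilon_q$, so that each of the first three terms is at most $m_q/5$.

The hypothesis $C_qk^{-1/6}\le\rho<1$ implies $\sqrt k\ge\sqrt k\,\rho^3\ge C_q^3$. For large $C_q$, this ensures both that $\delta\sqrt k\,\rho^3\ge1$ and that the last term is at most $m_q/5$. The inequality is then false. Hence every family of probes has average error greater than $\varepsilon_q$ against $s$.

**Return to the sample.** For every linear probe, the slab bound and Markov's inequality give
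$$\Pr[\hat s_i(Z_n)\ne\hat s_i(Z)]\le(q^2+1)\sqrt{w_n}.$$
Together with $\Pr[Y_n\ne s(Z)]\to0$, this shows that along the subsequence the average sample error is at least $\varepsilon_q-o(1)$, uniformly over probes. Every subsequence has such a further subsequence, which proves the theorem. $\square$

## F Proof of Theorem 3

The set of frames is compact, so it suffices to argue along subsequences with $U^n\to U$. Theorem 1 and (6) then give
$$\Pr[Y_n\ne s_U(Z)]\to0,\qquad p_n(Z)\to P_{s_U(Z)}\text{ in probability}.$$

The vectors $U_lZ$ are independent, and symmetry gives $\mathbb E[U_lZ\mid s_U(Z)_l=c]=\kappa(e_c-\mathbf 1/q)$. Hence
$$\mathbb E[Z\mid s_U(Z)=y]=\kappa\sum_lU_l^\top e_{y_l}.$$
Since $\mathbb E|Z_n-Z|\to0$, the class means converge to these vectors. In particular, $v_n\to v=\kappa U_i^\top(e_b-e_a)$.

The densities of $Z+\alpha v_n$ with respect to $\gamma$ are bounded in $L^2(\gamma)$. Therefore
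$$p_n(Z+\alpha v_n)-P_{s_U(Z+\alpha v_n)}\to0\quad\text{in probability}.$$
We may replace $Z$ by $Z_n$ in the first term because $L_nw_n\to0$. We may replace $v_n$ by $v$ in the second because cell boundaries are null. The unique mode of $P_y$ is $y$, so
$$\Pr\big[\hat y_n(Z_n+\alpha v_n)=s_U(Z+\alpha v)\big]\to1.$$

Finally, $U_lv=0$ for $l\ne i$, while $U_iv=\kappa(e_b-e_a)$. The vector $U_iZ$ is distributed as $\xi$ minus its coordinate average, and subtracting that average changes no argmax. Conditioning on $s_U(Z)_i=a$, an event of probability $1/q$, gives both limits. $\square$
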